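# A Short Convergence Proof for Stochastic Gradient Descent on the Regularized Nikaido-Isoda Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsaknakis and Hong (2021) showed that inexact projected stochastic gradient descent on the Regularized Nikaido-Isoda (RNI) function of a zero-sum game reaches approximate stationarity of that function. We give a short, self-contained proof of their theorem, with the same constants and stepsize range. The main observation is that the function maximized in the definition of the RNI is concave in the current point as well as in the deviation. Completing one square then gives both the gradient formula and the descent inequality. We assume closed convex strategy sets, Lipschitz sample gradients, an unbiased oracle of bounded variance, and a regularization parameter larger than the Lipschitz constants. Under these assumptions we obtain a sharper bound that needs neither compact sets nor bounded gradients. The original theorem follows by comparing constants.

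## 1 INTRODUCTION

Consider the stochastic zero-sum game

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y)=\mathbb E_{w\sim\mathcal W}[F(x,y;w)], \tag{1}
$$

where $f$ is smooth but need not be convex in $x$ or concave in $y$. Tsaknakis and Hong (2021), cited below as TH, approach (1) by minimizing the RNI function $P\ge 0$. Their algorithm estimates $\nabla P$ from approximate solutions of two sampled proximal subproblems. Their main result (TH, Theorem 1) bounds the mean squared gradient mapping of $P$ along the iterates. Like that result, ours concerns stationarity of $P$, which in general does not imply an equilibrium of (1).

The original proof starts from a formula for $\nabla P$. It shows that both proximal best responses are Lipschitz and deduces that $\nabla P$ is Lipschitz. It then compares three gradient mappings (exact, sampled and inexact) and controls the cross terms by a uniform bound on $\nabla P$.

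### 1.1 Related Work

The merit function originates with Nikaido and Isoda (1955); see von Heusinger and Kanzow (2009) for its regularization. Goktas and Greenwald (2022, Theorem 4.1) study the smoothness of the regularized function when payoffs are concave in each player's own action. Fercoq (2025, Proposition 2) does so for convex-concave problems with bilinear coupling. Marrinan et al. (2025) analyze a different sampling scheme for games with player-convex objectives.

For nonconvex projected stochastic gradient methods, Ghadimi et al. (2016) bound the noisy gradient mapping and then pass to the exact one. Reddi et al. (2016) and Li and Li (2018) compare the noisy step with the exact projected step.

We know of no other proof of the theorem of TH. A proof assembled from these works would still use an envelope theorem and the Lipschitz continuity of $\nabla P$, and would then have to recover the stated constants.

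### 1.2 Contributions

Under Assumptions 1 and 2 below, and for a sufficiently large regularization parameter, the argument is simplified in two ways.

- **No sensitivity analysis in the current point.** Proposition 1 derives the gradient formula and the descent inequality from one chain of inequalities. We use no Danskin theorem and no Lipschitz continuity of the best responses or of $\nabla P$.
- **One error and no cross terms.** Sampling and inexactness are combined in one error vector, which a law of cosines for projections absorbs. The result is Theorem 1, and the theorem of TH is Corollary 1.

The tools are classical. The completion of the square is the one that shows that the conjugate of a strongly convex function is smooth, the fact underlying the smoothing of Nesterov (2005). Our observation is that it applies directly to the RNI function of a nonconvex-nonconcave game. Lemma 1 is a form of the comparison used by Reddi et al. (2016) and Li and Li (2018). Without constraints it is the polarization identity familiar from the analysis of biased gradients (Ajalloeian and Stich, 2020). The stability estimate (14) is standard and also appears in TH, as their (68); we reprove it.

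## 2 THE RNI FUNCTION

### 2.1 Assumptions and Notation

We write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$, and use Euclidean norms. The assumptions and the algorithm are taken in the form in which the proofs in TH (Appendix A) use them, with boundedness postponed to Corollary 1.

**Assumption 1.** *The sets $\mathcal X,\mathcal Y$ are nonempty, closed and convex. For every $w$, the function $F(\cdot;w)$ is differentiable, and for all $z,z'\in\mathcal Z$,*

$$
\begin{aligned}
\|\nabla_xF(z;w)-\nabla_xF(z';w)\|&\le L_x(\|x-x'\|+\|y-y'\|),\\
\|\nabla_yF(z;w)-\nabla_yF(z';w)\|&\le L_y(\|x-x'\|+\|y-y'\|).
\end{aligned}\tag{2}
$$

**Assumption 2.** *The function $f$ is differentiable, and for all $z\in\mathcal Z$ we have $\mathbb E\nabla F(z;w)=\nabla f(z)$ and*

$$
\mathbb E\|\nabla_xF(z;w)-\nabla_xf(z)\|^2\le\sigma^2,\qquad
\mathbb E\|\nabla_yF(z;w)-\nabla_yf(z)\|^2\le\sigma^2 .
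$$

For a batch $\mathbf w=(w_1,\dots,w_n)$ of independent samples, let $\widetilde f(z;\mathbf w)=\frac1n\sum_iF(z;w_i)$. By averaging, both $f$ and $\widetilde f$ satisfy (2). Variances of independent terms add, so at any point independent of $\mathbf w$,

$$
\mathbb E\|\nabla_x\widetilde f-\nabla_xf\|^2\le s^2,\qquad
\mathbb E\|\nabla_y\widetilde f-\nabla_yf\|^2\le s^2,\qquad s:=\sigma/\sqrt n. \tag{3}
$$

Throughout, $L>\max\{L_x,L_y\}$, and we set

$$
\mu_x=L-L_x,\qquad \mu_y=L-L_y,\qquad
K=\frac{L^2+L_y^2}{\mu_x}+\frac{L^2+L_x^2}{\mu_y}.
$$

### 2.2 A Quadratic Upper Bound

For $z\in\mathcal Z$ and a deviation $u=(u_x,u_y)\in\mathcal Z$, define

$$
\Psi(z,u)=f(x,u_y)-f(u_x,y)-\frac L2\|u-z\|^2,\qquad
P(z)=\max_{u\in\mathcal Z}\Psi(z,u).
$$

Then $P(z)\ge\Psi(z,z)=0$. The maximization splits into

$$
\min_{v\in\mathcal X}\Big\{f(v,y)+\frac L2\|v-x\|^2\Big\},\qquad
\min_{v\in\mathcal Y}\Big\{-f(x,v)+\frac L2\|v-y\|^2\Big\}. \tag{4}
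$$

By (2), these problems are strongly convex with moduli $\mu_x$ and $\mu_y$. We denote their solutions by $\bar z=(\bar x,\bar y)$.

For the same reason, **$\Psi(z,u)$ is concave in $z$**. It is the sum of $f(x,u_y)-\frac L2\|x-u_x\|^2$ and $-f(u_x,y)-\frac L2\|y-u_y\|^2$, and in each the quadratic dominates the curvature of $f$. Its gradient in $z$ is $g=(g_x,g_y)$, where

$$
g_x(z,u)=L(u_x-x)+\nabla_xf(x,u_y),\qquad
g_y(z,u)=L(u_y-y)-\nabla_yf(u_x,y).
$$

Directly from (2),

$$
\begin{aligned}
\|g_x(z,u)-g_x(z,u')\|&\le L\|u_x-u_x'\|+L_x\|u_y-u_y'\|,\\
\|g_y(z,u)-g_y(z,u')\|&\le L\|u_y-u_y'\|+L_y\|u_x-u_x'\|.
\end{aligned}\tag{5}
$$

The same bounds hold for $\widetilde g(z,u;\mathbf w)$, defined with $\widetilde f(\cdot;\mathbf w)$ in place of $f$.

**Proposition 1.** *Under Assumptions 1 and 2, $P$ is differentiable on $\mathcal Z$ with $\nabla P(z)=g(z,\bar z)$. Whenever $z,z+d\in\mathcal Z$,*

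$$
P(z+d)\le P(z)+\langle\nabla P(z),d\rangle+\frac K2\|d\|^2. \tag{6}
$$

Derivatives are taken relative to $\mathcal Z$. If $\mathcal Z$ has empty interior, gradient components normal to its affine hull do not affect any projection below.

## 3 ALGORITHM AND THEORETICAL ANALYSIS

### 3.1 The Algorithm and Its Gradient Error

**Algorithm 1 (TH).** Fix a stepsize $\alpha$, tolerances $\delta_x,\delta_y$, and a starting point $z^0\in\mathcal Z$ with $\mathbb EP(z^0)<\infty$. For $r=0,\dots,T-1$:

1. Draw batches $\mathbf w^r$ and $\widetilde{\mathbf w}^r$ of size $n$, each independent of the past.
2. Let $\widetilde x^r,\widetilde y^r$ be the solutions of (4) at $z^r$, with $\widetilde f(\cdot;\mathbf w^r)$ in place of $f$. Find $\widehat z^r=(\widehat x^r,\widehat y^r)\in\mathcal Z$ with $\|\widehat x^r-\widetilde x^r\|\le\delta_x$ and $\|\widehat y^r-\widetilde y^r\|\le\delta_y$.
3. Set $\widehat g^r=\widetilde g(z^r,\widehat z^r;\widetilde{\mathbf w}^r)$ and $z^{r+1}=\operatorname{proj}_{\mathcal Z}(z^r-\alpha\widehat g^r)$.

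Our analysis does not need the two batches to be independent of each other. Put

$$
\begin{gathered}
\rho_x=\delta_x+s/\mu_x,\qquad \rho_y=\delta_y+s/\mu_y,\\
\varepsilon^2=(s+L\rho_x+L_x\rho_y)^2+(s+L\rho_y+L_y\rho_x)^2 .
\end{gathered}\tag{7}
$$

**Proposition 2.** *Under Assumptions 1 and 2, the error $e^r=\widehat g^r-\nabla P(z^r)$ satisfies $\mathbb E\|e^r\|^2\le\varepsilon^2$ for every $r$.*

### 3.2 Convergence

Stationarity is measured by the gradient mapping and its root mean square,

$$
G^r_\alpha=\frac1\alpha\Big[z^r-\operatorname{proj}_{\mathcal Z}\big(z^r-\alpha\nabla P(z^r)\big)\Big],\qquad
R=\Big(\frac1T\sum_{r=0}^{T-1}\mathbb E\|G_\alpha^r\|^2\Big)^{1/2}.
$$

We need one fact about projections.

**Lemma 1.** *Let $C$ be a closed convex set containing $0$. If $G=\operatorname{proj}_C(p)$ and $H=\operatorname{proj}_C(q)$, then*

$$
2\langle p,H\rangle\ge\|G\|^2+\|H\|^2-\|q-p\|^2. \tag{8}
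$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $L>\max\{L_x,L_y\}$ and $0<\alpha\le1/K$. Then $R$ is finite, and*

$$
R^2\le B+\varepsilon R,\qquad\text{where } B=\frac{\mathbb EP(z^0)}{(\alpha-K\alpha^2/2)\,T}. \tag{9}
$$

*In particular, $R\le\sqrt B+\varepsilon$.*

To state the theorem of TH, we list their constants. Here $\overline L$ is their $\overline L_x+\overline L_y$ with terms collected:

$$
\begin{gathered}
\overline L=2L+L_x+L_y+(L+L_x)(L+L_y)\Big(\frac1{\mu_x}+\frac1{\mu_y}\Big),\qquad
\overline\alpha=\alpha-\frac{3\overline L\alpha^2}2,\\
\widetilde\sigma_x^2=s^2\Big(\frac{2L^2}{\mu_x^2}+\frac{4L_x^2}{\mu_y^2}+1\Big),\qquad
\widetilde\sigma_y^2=s^2\Big(\frac{2L^2}{\mu_y^2}+\frac{4L_y^2}{\mu_x^2}+1\Big),\\
\hat\sigma=\widetilde\sigma_x+\widetilde\sigma_y,\qquad
\widetilde\sigma^2=2(\widetilde\sigma_x^2+\widetilde\sigma_y^2),\qquad
\delta=2(L+L_y)\delta_x+2(L+L_x)\delta_y .
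\end{gathered}
$$

**Corollary 1 (TH, Theorem 1).** *Let Assumptions 1 and 2 hold, with $L>\max\{L_x,L_y\}$ and $0<\alpha<2/(3\overline L)$. Suppose also that $\|x\|,\|y\|\le D$, $\|\nabla_xf\|\le c_x$ and $\|\nabla_yf\|\le c_y$ on $\mathcal Z$, and put $c=4LD+c_x+c_y$. Then*

$$
\frac1T\sum_{r=0}^{T-1}\mathbb E\|G_\alpha^r\|^2\le
\frac{\mathbb EP(z^0)}{\overline\alpha T}
+\frac{3\overline L\alpha^2}{2\overline\alpha}\delta^2
+\frac{c\alpha}{\overline\alpha}\delta
+\frac{c\alpha}{\overline\alpha}\hat\sigma
+\frac{3\overline L\alpha^2}{\overline\alpha}\widetilde\sigma^2. \tag{10}
$$

**Remark 1.** The last summand inside $\widetilde\sigma_x^2$ and $\widetilde\sigma_y^2$ is $1$ in the statement of Proposition 3 of TH, but $4$ at the end of its proof. We prove (10) with the smaller value, so both versions follow. We omit $\alpha=0$, where $G_\alpha^r$ and (10) are undefined.

**Remark 2.** Fix $\alpha$ and the problem constants. By Theorem 1, $R\le\eta$ can be achieved with $T$ and $n$ of order $\eta^{-2}$ and tolerances of order $\eta$. This requires drawing $O(\eta^{-4})$ samples, the order found by Ghadimi et al. (2016) for unbiased gradients. When $\sigma>0$, certifying the same accuracy through (10) requires $n$ of order $\eta^{-4}$.

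## 4 CONCLUSION

For $L>\max\{L_x,L_y\}$, the regularization makes $\Psi$ concave in each of its two arguments. Together with (5), this gives the descent inequality for $P$ directly. A single mean-square error bound and Lemma 1 then yield the convergence theorem of TH with its stated constants.

## A PROOFS

### A.1 The RNI Function

**Proof of Proposition 1.** Fix $z$ and write $p=g(z,\bar z)$. For $u\in\mathcal Z$, define $t\ge0$ by $t^2=\mu_x\|u_x-\bar x\|^2+\mu_y\|u_y-\bar y\|^2$. Strong convexity of the two problems (4) gives

$$
\Psi(z,u)\le P(z)-t^2/2. \tag{11}
$$

Applying the Cauchy-Schwarz inequality to each line of (5) gives

$$
\|g(z,u)-p\|^2\le\Big(\frac{L^2}{\mu_x}+\frac{L_x^2}{\mu_y}\Big)t^2+\Big(\frac{L^2}{\mu_y}+\frac{L_y^2}{\mu_x}\Big)t^2=Kt^2. \tag{12}
$$

Consequently,

$$
\begin{aligned}
\Psi(z+d,u)&\overset{(a)}\le\Psi(z,u)+\langle g(z,u),d\rangle\\
&\overset{(b)}\le P(z)+\langle p,d\rangle+\sqrt K\,t\|d\|-\frac{t^2}2\\
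&\overset{(c)}\le P(z)+\langle p,d\rangle+\frac K2\|d\|^2,
\end{aligned}\tag{13}
$$

where (a) is concavity in $z$, (b) uses (11) and (12), and (c) completes the square in $t$. Maximizing over $u$ bounds $P(z+d)$ by the last line. In the other direction,

$$
P(z+d)\ge\Psi(z+d,\bar z)=P(z)+\langle p,d\rangle+o(\|d\|).
$$

The two bounds show that $\nabla P(z)=p$ and prove (6). □

### A.2 Algorithm and Theoretical Analysis

**Proof of Proposition 2.** Drop the index $r$ and write $\|\xi\|_{\mathbb E}=(\mathbb E\|\xi\|^2)^{1/2}$. Let $\phi$ be the first objective in (4) and $\widetilde\phi$ its sampled version. Their minimizers are $\bar x$ and $\widetilde x$. Then

$$
\mu_x\|\bar x-\widetilde x\|^2
\overset{(a)}\le\langle\nabla\widetilde\phi(\bar x)-\nabla\widetilde\phi(\widetilde x),\bar x-\widetilde x\rangle
\overset{(b)}\le\langle\nabla\widetilde\phi(\bar x)-\nabla\phi(\bar x),\bar x-\widetilde x\rangle,
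$$

where (a) is strong convexity and (b) uses the two optimality conditions. Hence

$$
\mu_x\|\bar x-\widetilde x\|\le\|\nabla_x\widetilde f(\bar x,y;\mathbf w)-\nabla_xf(\bar x,y)\|. \tag{14}
$$

The point $\bar z$ is a function of $z$, so $(z,\bar z)$ is independent of each batch. By (3), (14) and the triangle inequality, $\|\widehat x-\bar x\|_{\mathbb E}\le\rho_x$. Symmetrically, $\|\widehat y-\bar y\|_{\mathbb E}\le\rho_y$. Now split

$$
e=\big[\widetilde g(z,\bar z;\widetilde{\mathbf w})-g(z,\bar z)\big]
+\big[\widetilde g(z,\widehat z;\widetilde{\mathbf w})-\widetilde g(z,\bar z;\widetilde{\mathbf w})\big].
$$

Bounding the first bracket by (3) and the second by (5) yields

$$
\|e_x\|_{\mathbb E}\le s+L\rho_x+L_x\rho_y,\qquad
\|e_y\|_{\mathbb E}\le s+L\rho_y+L_y\rho_x .
$$

Squaring and adding proves the claim. □

**Proof of Lemma 1.** The optimality condition of $G$, tested at $0$, gives $\langle p,G\rangle\ge\|G\|^2$. That of $H$, tested at $G$, gives $\langle q,H-G\rangle\ge\langle H,H-G\rangle$. With Young's inequality for the last term,

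$$
\begin{aligned}
2\langle p,H\rangle&=2\langle p,G\rangle+2\langle q,H-G\rangle-2\langle q-p,H-G\rangle\\
&\ge2\|G\|^2+2\langle H,H-G\rangle-\|H-G\|^2-\|q-p\|^2\\
&=\|G\|^2+\|H\|^2-\|q-p\|^2. \qquad\square
\end{aligned}
$$

**Proof of Theorem 1.** Let $H^r=(z^r-z^{r+1})/\alpha$. The vectors $G_\alpha^r$ and $H^r$ are the projections of $\nabla P(z^r)$ and $\widehat g^r$ onto the closed convex set $(z^r-\mathcal Z)/\alpha$, which contains $0$. By (6) and then (8),

$$
\begin{aligned}
P(z^{r+1})&\le P(z^r)-\alpha\langle\nabla P(z^r),H^r\rangle+\frac{K\alpha^2}2\|H^r\|^2\\
&\le P(z^r)-\frac\alpha2\Big(\|G_\alpha^r\|^2+(1-K\alpha)\|H^r\|^2-\|e^r\|^2\Big).
\end{aligned}
$$

Sum over $r$, use $P\ge0$, take expectations and apply Proposition 2. With $S=(\frac1T\sum_r\mathbb E\|H^r\|^2)^{1/2}$, this gives

$$
R^2+(1-K\alpha)S^2\le\frac{2\,\mathbb EP(z^0)}{\alpha T}+\varepsilon^2. \tag{15}
$$

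Since $K\alpha\le 1$, $R$ is finite. If $R\le\varepsilon$, both claims are immediate, so assume $R>\varepsilon$. Projections are nonexpansive, so $\|G_\alpha^r-H^r\|\le\|e^r\|$, and the triangle inequality in mean square gives $S\ge R-\varepsilon>0$. Then (15) implies

$$
\frac{2\,\mathbb EP(z^0)}{\alpha T}\ge(R-\varepsilon)\big[R+\varepsilon+(1-K\alpha)(R-\varepsilon)\big]\ge(2-K\alpha)\,R\,(R-\varepsilon).
$$

This is (9). It also gives $(R-\varepsilon)^2\le B$. □

**Proof of Corollary 1.** We compare three constants.

*Step 1: $K\le\overline L$.* Both numerators in $K$ are at most $(L+L_x)(L+L_y)$. Hence $\alpha\le1/K$, so Theorem 1 applies, and $\alpha-K\alpha^2/2\ge\overline\alpha>0$.

*Step 2: $R\le c$.* The vector $G_\alpha^r$ is the projection of $\nabla P(z^r)=g(z^r,\bar z^r)$ onto a convex set containing $0$. Thus $\|G_\alpha^r\|\le\|g(z^r,\bar z^r)\|\le4LD+c_x+c_y$.

*Step 3: $\varepsilon\le\delta/2+\hat\sigma$.* Separating the tolerance terms from the sampling terms in (7) gives $\varepsilon\le\delta/2+(\tau_x^2+\tau_y^2)^{1/2}$, where

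$$
\tau_x=s\Big(1+\frac L{\mu_x}+\frac{L_x}{\mu_y}\Big),\qquad
\tau_y=s\Big(1+\frac L{\mu_y}+\frac{L_y}{\mu_x}\Big).
$$

Write $a=L/\mu_x$, $a'=L/\mu_y$ and $b=L_x/\mu_y$. Since $(2L-L_x)L_x\le L^2$, we have $(1+a)b\le aa'$. Together with $(1+a)^2\le2+2a^2$, this yields

$$
\tau_x^2\le s^2(1+2a^2+b^2)+s^2(1+2aa')\le\widetilde\sigma_x^2+\widetilde\sigma_x\widetilde\sigma_y,
$$

where the last step uses $1+2aa'\le\sqrt{1+2a^2}\sqrt{1+2a'^2}$. Adding the symmetric bound for $\tau_y^2$ gives $\tau_x^2+\tau_y^2\le\hat\sigma^2$.

Substituting the three steps into (9),

$$
R^2\le\frac{\mathbb EP(z^0)}{\overline\alpha T}+c\Big(\frac\delta2+\hat\sigma\Big).
$$

Since $\alpha/\overline\alpha\ge1$ and the remaining terms of (10) are nonnegative, (10) follows. □
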